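# On the Highest Order of Splitting Integrators for Langevin Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Chen, Ding and Carin for stochastic gradient MCMC improve with the local weak order $K$ of the integrator, and their splitting integrator has $K=2$. We ask how large $K$ can be for a splitting integrator, given that the noise must run forward in time while deterministic substeps may run backward. For $m$th-order Langevin dynamics and schemes that alternate the deterministic flow with the noise, we find the exact answer. The highest order is $2m$ if all steps are forward. With backward flow steps it is still $2m$ for odd $m$, but $2m+2$ for even $m$. For the dynamics behind SGHMC ($m=2$), this shows that the known 4th-order schemes are optimal among forward ones, and it yields a 6th-order scheme with closed-form coefficients. We then let transport, force, friction and noise be split and recombined freely, as in ABOBA, BAOAB and UBU. A finite barrier remains: no such scheme for $m=2$ has order above 18, however many substeps it uses.

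## 1 Introduction

Samplers such as stochastic gradient Langevin dynamics (SGLD) [2] and stochastic gradient Hamiltonian Monte Carlo (SGHMC) [3] simulate a diffusion
$$\mathrm dX_t=Z(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t, \tag{1}$$
whose stationary law has the posterior $\propto e^{-U(\theta)}$ as a marginal. They use the cases $m=1$ and $m=2$ of $m$th-order Langevin dynamics, in which white noise is integrated $m$ times before it reaches $\theta$. A sampler with $m=3$ is studied in [4].

Chen, Ding and Carin [1] analyze such samplers through the local weak order $K$ of the integrator. Their mean square error (MSE) bound after $L$ iterations is $L^{-2K/(2K+1)}$. They obtain $K=2$ by splitting the generator, and they close by noting that the rate approaches that of exact MCMC as $K$ grows. Their splitting separates friction from noise. Friction then joins transport and force as a motion that can be run backward, and only the noise is irreversible. This raises the question of this paper: **for which $K$ does a splitting integrator exist?**

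For two general operators, one of which must run forward, the highest order is 2 [5, 6, 7]. Langevin generators are special. For $m=2$, Drozdov and Brey [8] reached order 4 using derivatives of the force. Forbert and Chin [9] reached order 4 without them, by observing that a double commutator vanishes. We know of no splitting of higher local order for this equation with independent noise substeps, and of no upper bound that applies to such schemes.

Beauchard, Busnot Laurent and Marbach [10] prove sharp barriers when certain brackets that are quadratic in the *reversible* field vanish or can be integrated, and they ask which degeneracies permit a given order. Here the vanishing brackets are quadratic in the *irreversible* operator, so their results do not apply. Methods that correlate the noise across substeps [11, 12] are not products of Kolmogorov operators and fall outside our question.

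Our contributions are as follows. *i)* On the side of theory, we determine for every $m$ the highest order of schemes that alternate flow and noise (Theorem 1). For $m=2$ we also prove that the order stays bounded under arbitrary splitting (Theorem 2). *ii)* On the side of construction, we give schemes attaining the orders in Theorem 1. These include a 6th-order integrator for the SGHMC dynamics that needs only gradients and five Gaussian vectors per step.

## 2 Preliminaries & Two Classes of Splitting Integrators

The state is $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, with $\theta=x_1$ and $p=x_2$. For $m\ge2$ and friction $D>0$, the generator is $\mathcal L=\mathcal A+\mathcal F+\mathcal N+\mathcal B+\mathcal R$, where
$$\begin{gathered}\mathcal A=\sum_{k<m}x_{k+1}\cdot\nabla_k,\qquad \mathcal F=-\nabla U(\theta)\cdot\nabla_2,\qquad \mathcal N=D\Delta_m,\\ \mathcal B=-Dx_m\cdot\nabla_m,\qquad \mathcal R=-\sum_{k\ge3}x_{k-1}\cdot\nabla_k .\end{gathered} \tag{2}$$
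These are transport, force, noise, friction, and a coupling that vanishes for $m=2$. For $m=1$ we set $\mathcal F=-\nabla U\cdot\nabla$, $\mathcal N=\Delta$ and $\mathcal A=\mathcal B=\mathcal R=0$. The deterministic part is $\mathcal Z=\mathcal L-\mathcal N$. The potential $U$ may be the full negative log-posterior or, as in [1], its estimate from the current minibatch.

**Definition 1.** A family of Markov operators $P_h$ has *order $K$* if
$$P_h\phi(x)=e^{h\mathcal L}\phi(x)+O(h^{K+1})$$
for every $d$, every smooth $U$ whose derivatives of order $\ge2$ are bounded, every $\phi\in C_c^\infty$ and every $x$.

This is the local order of [1], with the quantifiers made explicit. We consider products
$$P_h=\prod_{j=1}^s\exp\big\{h(a_j\mathcal A+b_j\mathcal F+w_j\mathcal N+c_j\mathcal B+c_j'\mathcal R)\big\},\qquad w_j\ge0. \tag{3}$$
The leftmost factor is executed first, and each factor uses fresh noise. The number $s$ is arbitrary but fixed. The coefficients are bounded real functions of $h$. They may depend on $m$ and $D$, but not on $d$, $U$ or the state.

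**Definition 2.** The product (3) is a *flow splitting* if $a_j=b_j$ and $a_jw_j=0$ for all $j$. A flow splitting is *forward* if all $a_j\ge0$. For $m=2$, the product is a *general splitting* if $a_jb_jw_j=0$ for all $j$.

In a flow splitting, friction may accompany either the flow or the noise. In a general splitting, the only restriction is that no substep contains transport, force and noise together. This class includes ABOBA [1], BAOAB [13], UBU (see [14]) and all their compositions.

Every factor in (3) has additive noise and a smooth drift with bounded derivatives. It therefore preserves the smooth functions whose derivatives grow polynomially. Iterating Dynkin's formula shows that the formal expansion of (3) in $h$ is an asymptotic expansion, uniformly for bounded coefficients. We use this standard fact throughout.

## 3 Order Analysis

### 3.1 Flow splittings

The basic flow splitting applies noise of weight $w_j$ at time $t_jh$ along the deterministic flow:
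$$P_h=e^{t_1h\mathcal Z}\,e^{w_1h\mathcal N}\,e^{(t_2-t_1)h\mathcal Z}\cdots e^{w_sh\mathcal N}\,e^{(1-t_s)h\mathcal Z}. \tag{4}$$
The nodes $t_j$ need not increase or lie in $[0,1]$. Put $t_0=0$, $t_{s+1}=1$ and
$$E_r=\sum_{j=0}^s\int_{t_j}^{t_{j+1}}\Big(\sum_{i\le j}w_i(\tau-t_i)^r-\frac{\tau^{r+1}}{r+1}\Big)^2\mathrm d\tau. \tag{5}$$

We show in Appendix C that order $2m+1$ forces $E_{m-1}=0$, and that for even $m$, order $2m+3$ forces $E_m=0$. A forward scheme plainly has $E_r>0$. Backward steps contribute negatively to (5), but they can never cancel the rest when $r$ is even. Together with the constructions of Section 4, this gives the following.

**Theorem 1.** *For $m$th-order Langevin dynamics, the highest order of a forward flow splitting is exactly $2m$. The highest order of a flow splitting is exactly $2m$ if $m$ is odd, and exactly $2m+2$ if $m$ is even. These orders are attained by schemes (4) with constant coefficients.*

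| $m$ | 1 (SGLD) | 2 (SGHMC) | 3 | 4 | 5 |
|---|---|---|---|---|---|
| forward steps only | 2 | 4 | 6 | 8 | 10 |
| backward flow allowed | 2 | 6 | 6 | 10 | 10 |

The first column is the classical barrier. For $m=2$, the schemes K4b and K4c of [9] are forward flow splittings, so their order is optimal in that class.

### 3.2 General splittings

A general splitting need not follow the true flow between noise substeps, so (5) no longer constrains it. Its deterministic part alone can reach every order [15]. One might therefore expect the barrier to disappear.

**Theorem 2.** *For $m=2$, every general splitting has order at most 18. This remains true if the coefficients are drawn at random from a fixed bounded set, independently of the state and the noise.*

The proof, in Appendix D, uses angular momentum to turn order conditions into sums of squares with weights $w_j$. These sums impose exact relations at every noise substep, and an induction over the substeps shows that the relations are inconsistent. The principle that positive weights force conditions on individual stages is borrowed from Runge–Kutta theory [16].

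The particular splitting of [1] meets a lower barrier, because it ties the force to the noise.

**Proposition 3.** *For $m=2$, every product of substeps generated by $\mathcal A$, $\mathcal B$ and $\mathcal O=\mathcal F+\mathcal N$ has order at most 2, even if the $\mathcal A$ and $\mathcal B$ substeps may run backward.*

This is the obstruction of [7], checked for the Langevin equation in Appendix E.

## 4 Explicit Numerical Integrators

Noise applied at two nearby times along the flow commutes up to order $2m-1$ in the time difference. As a result, very few order conditions survive.

**Lemma 4.** *Consider (4) with constant coefficients, and the conditions*
$$\sum_jw_jt_j^k=\frac1{k+1}, \tag{6}$$
$$\sum_{i<j}w_iw_j(t_j-t_i)^{2m-1}=\frac1{2m(2m+1)}. \tag{7}$$
*If (6) holds for $0\le k\le2m-1$, the scheme has order $2m$. If (6) holds for $0\le k\le2m$, (7) holds, and the scheme is symmetric ($t_{s+1-j}=1-t_j$, $w_{s+1-j}=w_j$), it has order $2m+2$.*

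The $m$-point Gauss–Legendre rule, with increasing nodes, therefore gives a forward scheme of order $2m$. Gauss nodes were used in a similar way for small perturbations of integrable systems in [17].

For $m=2$, the three-point rule satisfies (6) for $k\le5$. It gives about $0.0502$ on the left of (7), where $0.05$ is needed. Moving a little of the central weight to the two ends of the sequence removes the excess.

**Corollary 5.** *Let $m=2$, $\lambda=\sqrt{3/5}$ and $\delta=\frac79-\lambda\approx0.0032$. The scheme (4) with*
$$(t_j)=\Big(\tfrac12,\ \tfrac{1-\lambda}2,\ \tfrac12,\ \tfrac{1+\lambda}2,\ \tfrac12\Big),\qquad (w_j)=\Big(\delta,\ \tfrac5{18},\ \tfrac49-2\delta,\ \tfrac5{18},\ \delta\Big)$$
*has order 6.*

*Proof.* The weights are positive, the scheme is symmetric, and merging equal nodes gives the three-point Gauss rule. In (7), the pairs containing the first or last node cancel. The remaining pairs give
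$$2\cdot\tfrac5{18}\big(\tfrac49-2\delta\big)\tfrac{\lambda^3}8+\big(\tfrac5{18}\big)^2\lambda^3=\tfrac{5\lambda^3}{36}\big(\tfrac79-\delta\big)=\tfrac{5\lambda^4}{36}=\tfrac1{20}.\qquad\blacksquare$$

Each noise substep is $p\leftarrow p+\sqrt{2Dw_jh}\,\zeta_j$ with independent standard Gaussians $\zeta_j$. Each flow may be replaced by a 6th-order composition [15] of the explicit flows of $\mathcal A$, $\mathcal B$ and $\mathcal F$. The result is a fully explicit general splitting of order 6.

**Remark 6.** Order 6 is also attained with the substeps of BAOAB, namely $\mathcal A$, $\mathcal F$ and the forward Ornstein–Uhlenbeck step $\mathcal B+\mathcal N$. In the explicit scheme, divide $p$ by the friction factor accumulated so far. The scheme becomes a friction-free one with noise variances $v_1,\dots,v_5>0$, followed by $p\leftarrow e^{-Dh}p$. The case $U=0$ shows that $\sum_jv_j=e^{2Dh}-1+O(h^7)$, and changing one $v_j$ by $O(h^7)$ gives equality. The same rescaled scheme then arises from Ornstein–Uhlenbeck steps of lengths $o_jh>0$ with
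$$e^{2Dh(o_1+\dots+o_j)}=1+v_1+\dots+v_j,$$
once the transport and force coefficients are rescaled accordingly.

**Remark 7.** At $K=6$ the exponents in the bounds of [1] are $6/7$ for the bias and $12/13$ for the MSE. These exponents account for integration error only. Independent minibatches add a first-order bias [14, 18], and the reshuffled schemes of [14, 19] reduce that error to second order. Also, our barriers concern the local order. The invariant measure of a full-gradient splitting can be accurate to a higher order than its dynamics [20].

## 5 Conclusion

For the SGHMC dynamics, the local order of a splitting integrator cannot be raised indefinitely. It stops at 2 when the force is tied to the noise, at 4 for forward flow splittings, and at 6 when the flow may run backward. Flow splittings reach higher orders only by lengthening the Langevin chain. For general splittings we have shown that the highest order lies between 6 and 18. We have not determined its exact value, and we have not studied the practical efficiency of the new schemes.

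## References

[1] C. Chen, N. Ding, L. Carin. On the convergence of stochastic gradient MCMC algorithms with high-order integrators. *NIPS*, 2015. arXiv:1610.06665.

[2] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[3] T. Chen, E. Fox, C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.

[4] W. Mou, Y.-A. Ma, M. Wainwright, P. Bartlett, M. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. *JMLR*, 2021.

[5] Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.*, 1989.

[6] M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. *J. Math. Phys.*, 1991.

[7] D. Goldman, T. Kaper. $N$th-order operator splitting schemes and nonreversible systems. *SIAM J. Numer. Anal.*, 1996.

[8] A. Drozdov, J. Brey. Operator expansions in stochastic dynamics. *Phys. Rev. E* 57, 1998.

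[9] H. Forbert, S. Chin. Fourth order algorithms for solving the multivariable Langevin equation and the Kramers equation. arXiv:nucl-th/0006087.

[10] K. Beauchard, A. Busnot Laurent, F. Marbach. Control theory and splitting methods. arXiv:2407.02127.

[11] T. Lyons, N. Victoir. Cubature on Wiener space. *Proc. R. Soc. A*, 2004.

[12] J. Foster, G. dos Reis, C. Strange. High order splitting methods for SDEs satisfying a commutativity condition. arXiv:2210.17543.

[13] B. Leimkuhler, C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.

[14] D. Paulin, P. Whalley, N. Chada, B. Leimkuhler. Sampling from Bayesian neural network posteriors with symmetric minibatch splitting Langevin dynamics. arXiv:2410.19780.

[15] H. Yoshida. Construction of higher order symplectic integrators. *Phys. Lett. A*, 1990.

[16] J. Kraaijevanger. Contractivity of Runge–Kutta methods. *BIT*, 1991.

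[17] R. McLachlan. Composition methods in the presence of small parameters. *BIT*, 1995.

[18] S. Vollmer, K. Zygalakis, Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*, 2016.

[19] G. Franzese, D. Milios, M. Filippone, P. Michiardi. Revisiting the effects of stochasticity for Hamiltonian samplers. arXiv:2106.16200.

[20] A. Abdulle, G. Vilmart, K. Zygalakis. Long time accuracy of Lie–Trotter splitting methods for Langevin dynamics. *SIAM J. Numer. Anal.*, 2015.

---

# Supplementary Material

## A Reduction to Constant Coefficients without Friction

**Lemma 8.** *Suppose (3) has order $K$, and let $(a_j,b_j,w_j)_j$ be a limit point of its coefficients as $h\to0$. Then, as formal series of differential operators and for every smooth $U$,*
$$\prod_j\exp\{h(a_j\mathcal A+b_j\mathcal F+w_j\mathcal N)\}\equiv\exp\{h(\mathcal A+\mathcal F+\mathcal N)\}\pmod{h^{K+1}}. \tag{8}$$

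*Proof.* Give $x_k$ the weight $\omega_k=m-k+\frac12$ and $\nabla_k$ the weight $-\omega_k$. Give a $q$th derivative of $U$ the weight $\omega_{\min(2,m)}-1-(q-1)\omega_1$. Weights add under composition of operators. The operators $\mathcal A,\mathcal F,\mathcal N$ have weight $-1$, while $\mathcal B$ has weight $0$ and $\mathcal R$ has weight $1$. A product of $n$ of them thus has weight at least $-n$, with equality only if it avoids $\mathcal B$ and $\mathcal R$.

Expand $(P_h-e^{h\mathcal L})\phi(x)$ through order $K$. The result is a finite sum of monomials in $x$ and the derivatives of $U$ and $\phi$. These variables can be prescribed freely, so the coefficient of each monomial is $O(h^{K+1})$. For a monomial of weight $-n$ with $n\le K$, that coefficient is $h^n\{Q(a(h),b(h),w(h))+O(h)\}$. Here the polynomial $Q$ is its coefficient in the $h^n$ term of the difference of the two sides of (8). Hence $Q$ vanishes at the limit point. ∎

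The constraints of Definition 2 and Proposition 3 pass to the limit. Rescaling $x$ and $U$, we take $\mathcal N=\frac12\Delta_m$ in (8).

We apply (8) to *tests*. A test consists of a polynomial $\phi$, a starting point, and a potential that is a linear function plus $\sum_l\epsilon_lU_l$, with polynomial $U_l$ and formal parameters $\epsilon_l$. At $\epsilon=0$ the generators are locally nilpotent on polynomials. Each coefficient in $\epsilon$ of either side is therefore a polynomial in $h$, computed by the usual perturbation expansion around a Gaussian process. If both are multiples of $h^n$ with $n\le K$, they are equal. We call $n$ the *degree* of the test and compute at $h=1$.

## B The Proof of Lemma 4

Write $\mathcal N$ as a constant times $\sum_iV_i^2$, where $V_i$ differentiates in the $i$th coordinate of $x_m$. Put $V_i^{(a)}=\mathrm{ad}_{\mathcal Z}^aV_i$. For $k\ge2$, the derivative of the drift in $x_k$ is constant and lies in blocks $\ge k-1$. So for $a\le m-1$, the field $V_i^{(a)}$ is constant and lies in blocks $\ge m-a$.

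Call $a+b$ the level of the bracket $[V_i^{(a)},V_j^{(b)}]$. If all brackets of some level vanish, applying $\mathrm{ad}_{\mathcal Z}$ gives
$$[V_i^{(a+1)},V_j^{(b)}]=-[V_i^{(a)},V_j^{(b+1)}]$$
at the next level. Each level up to $2m-2$ contains a bracket of two constant fields. By induction all these levels vanish, and the brackets at level $2m-1$ agree up to alternating signs. For the formal series $\mathcal N(t)=e^{t\mathcal Z}\mathcal Ne^{-t\mathcal Z}$, it follows that
$$[\mathcal N(t'),\mathcal N(t)]=(t-t')^{2m-1}\mathcal C+(\text{terms of degree}\ge2m\text{ in }t,t') \tag{9}$$
for some operator $\mathcal C$.

We have $P_he^{-h\mathcal Z}=\prod_je^{hw_j\mathcal N(ht_j)}$. In the Baker–Campbell–Hausdorff series, a term with $q\ge3$ factors is $h^q$ times a nested commutator, so it is $O(h^{2m+2})$ by (9). Hence
$$\log(P_he^{-h\mathcal Z})=h\sum_jw_j\mathcal N(ht_j)+\frac{h^{2m+1}}2\sum_{i<j}w_iw_j(t_j-t_i)^{2m-1}\,\mathcal C+O(h^{2m+2}).$$
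The series $Y(h)=e^{h\mathcal L}e^{-h\mathcal Z}$ solves $Y'=Y\mathcal N(h)$, and its Magnus expansion gives in the same way
$$\log Y(h)=h\int_0^1\mathcal N(ht)\,\mathrm dt+\frac{h^{2m+1}}2\cdot\frac{\mathcal C}{2m(2m+1)}+O(h^{2m+2}).$$

Thus (6) for $k\le2m-1$ gives order $2m$, while (6) for $k\le2m$ together with (7) gives order $2m+1$. For a symmetric scheme $P_hP_{-h}=1$ formally, so $\log P_h$ is odd in $h$. Its $h^{2m+2}$ term then vanishes, and the order is $2m+2$. ∎

## C The Proof of Theorem 1

### C.1 Attainment

Order $2m$ was obtained in Section 4. Now let $m$ be even. Let $\mu$ be the $(m+1)$-point Gauss rule on $[0,1]$, and let $\nu$ be $\mu$ minus Lebesgue measure on $[0,1]$. Then $\nu$ annihilates polynomials of degree $\le2m+1$. In particular $\nu=\Psi^{(m)}$ for a nonzero, compactly supported function $\Psi$.

Let $\Lambda$ be the left side of (7) for the nodes of $\mu$ in increasing order, and let $\Lambda_*$ be the right side. On $[0,1]$, the function $t\mapsto\int_0^1|t-t'|^{2m-1}\mathrm dt'$ is a polynomial of degree $2m$, so $\nu$ annihilates it. The $2m$th derivative of $|t|^{2m-1}$ is $2(2m-1)!$ times the Dirac mass at 0. Therefore
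$$\Lambda-\Lambda_*=\tfrac12\iint|t-t'|^{2m-1}\,\nu(\mathrm dt)\,\nu(\mathrm dt')=(-1)^m(2m-1)!\int\Psi^2>0.$$

Sweep through the nodes three times: downward with weights $\frac\delta2\mu$, upward with weights $(1-\delta)\mu$, and downward with weights $\frac\delta2\mu$. This scheme is symmetric and satisfies (6) for $k\le2m$. Pairs from different sweeps cancel in (7), because the kernel is odd. The left side of (7) is thus $((1-\delta)^2-\delta^2/2)\Lambda$, which equals $\Lambda_*$ for some $\delta\in(0,1)$. Lemma 4 gives order $2m+2$.

### C.2 Necessary conditions

By Lemma 8 we may assume the form (4), with $\mathcal Z=\mathcal A+\mathcal F$ and constant coefficients. The flow times sum to 1 by the first-order condition. Write $\oint$ for the sum of the oriented integrals from $t_j$ to $t_{j+1}$. On the $j$th of these segments, put $u_r(\tau)=\sum_{i\le j}w_i(\tau-t_i)^r$.

**Lemma 9.** *Let $r=m-1$, or let $r=m$ with $m$ even. If $K\ge2r+3$, then (6) holds for $k\le r$, and $E_r=0$.*

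*Proof.* A force-free coordinate started at zero has position, on the $j$th segment, and final state
$$\theta(\tau)=\sum_{i\le j}\sqrt{w_i}\,\zeta_i\frac{(\tau-t_i)^{m-1}}{(m-1)!},\qquad x_a^{\rm end}=\sum_i\sqrt{w_i}\,\zeta_i\frac{(1-t_i)^{m-a}}{(m-a)!}.$$
For the exact process, the sums become Wiener integrals over $[0,\tau]$ and $[0,1]$. The covariances of the final state are multiples of $\sum_iw_i(1-t_i)^k$ for $0\le k\le2m-2$, and are tests of degree $k+1$. Since $r\le2m-2$, this proves (6) for $k\le r$.

Up to the factor $1/(m-1)!$, the covariances of $\theta(\tau)$ with $x_m^{\rm end}$ and $x_{m-1}^{\rm end}$ are
$$u_{m-1}\qquad\text{and}\qquad\tilde u=\sum_{i\le j}w_i(\tau-t_i)^{m-1}(1-t_i).$$
They scale as $h^m$ and $h^{m+1}$.

Call a coordinate a *clock* if its mean position is $\tau$. We obtain one from unit initial momentum if $m\ge2$, and from a constant unit force if $m=1$. Let $\Pi$ be the product of the positions of $n$ clocks. Take further coordinates $0,\dots,q$ started at zero, and test with
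$$-\epsilon\,\Pi\,\theta^{(0)}\theta^{(1)}\cdots\theta^{(q)}\ \text{ added to }U,\qquad\phi=x^{(0)}_{\min(2,m)}\prod_{l=1}^qx^{(l)}_{a_l}.$$
By independence, the force on coordinate 0 contributes
$$\oint\tau^n\prod_{l=1}^q\mathrm{Cov}\big(\theta(\tau),x_{a_l}^{\rm end}\big)\,\mathrm d\tau \tag{10}$$
to the coefficient of $\epsilon$. If all $a_l\ge3$, there is no other contribution, since in (8) the force does not reach these blocks. If $m\le2$ and all $a_l=m$, each of the $q+1$ coordinates contributes (10).

It follows that $\oint\tau^nu_{m-1}^q$ takes its exact value whenever $1+n+qm\le K$. Expand the square in $E_{m-1}$. Each term has degree $2m+1$, and the exact counterpart of $u_{m-1}$ is $\tau^m/m$. Hence $E_{m-1}=0$ if $K\ge2m+1$.

For $r=m\ge4$ we may also take $a_l=m-1$. Since $u_m=(\tau-1)u_{m-1}+\tilde u$, the quantity $E_m$ is a combination of tests (10) of degree at most $2m+3$. Its exact counterpart is zero, so $E_m=0$.

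For $r=m=2$, note that $u_2=\mathrm{Var}\,\theta(\tau)$. Take $U=-\epsilon\,\Pi\,\theta^{(0)}(\theta^{(1)}\cdots\theta^{(q)})^2$ and $\phi=p^{(0)}$. The coefficient of $\epsilon$ is $\oint\tau^nu_2^q$, of degree $1+n+3q$. Hence $E_2=0$ if $K\ge7$. ∎

### C.3 Positivity

**Lemma 10.** *If $r$ is even, all $w_j\ge0$, and (6) holds for $k\le r$, then $E_r>0$.*

*Proof.* Put
$$v(\tau)=\frac{\tau^{r+1}}{r+1},\qquad g(\tau)=\sum_iw_i(\tau-t_i)^r\mathbf 1_{\tau>t_i},\qquad T=\max(1,t_1,\dots,t_s).$$
By (6), $\sum_iw_i(\tau-t_i)^r=v(\tau)-v(\tau-1)$. Moving the last endpoint in (5) from 1 to $T$ therefore adds $I=\int_1^Tv(\tau-1)^2\,\mathrm d\tau$. Expanding the square and telescoping the integrals gives
$$E_r+I=\sum_{i,j}w_iw_j\int_{t_{\max(i,j)}}^T(\tau-t_i)^r(\tau-t_j)^r\,\mathrm d\tau-2\int_{-\infty}^Tgv+\int_0^Tv^2 .$$
The integrands in the double sum are nonnegative, and $t_{\max(i,j)}\le\max(t_i,t_j)$. So the double sum is at least $\int_{-\infty}^Tg^2$, and
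$$E_r+I\ \ge\ \int_{-\infty}^0(g^2-2gv)+\int_0^1(g-v)^2+\int_1^T(g-v)^2 .$$

The first integral is nonnegative, since $g\ge0\ge v$ there. On $[1,T]$ we have $g(\tau)\le v(\tau)-v(\tau-1)$ and $v(\tau-1)\ge0$, so the third integral is at least $I$. The second is positive, because $g$ is piecewise polynomial of degree at most $r$. ∎

A forward scheme has $E_{m-1}>0$ directly from (5), so Lemma 9 excludes order $2m+1$. For an arbitrary flow splitting, let $r$ be the even member of $\{m-1,m\}$. Lemmas 9 and 10 exclude order $2r+3$. This proves Theorem 1. ∎

## D The Proof of Theorem 2

Suppose a general splitting has order 19, and pass to (8). Each factor can be rewritten in pure $\mathcal A$, $\mathcal F$ and $\mathcal N$ substeps, with nonnegative noise weights:

- If $a_j=0$, the operators $\mathcal F$ and $\mathcal N$ commute.
- If $w_j=0$, use a real composition of $\mathcal A$ and $\mathcal F$ substeps of order at least 19. Such compositions exist for every order [15].
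- If $b_j=0$, the factor is Gaussian and its covariance is the integral of a quadratic in time. Placing the noise at two Gauss nodes reproduces it exactly.

We may thus assume that the scheme consists of stages $k=1,\dots,s$. Stage $k$ transports until the accumulated transport time is $t_k$, applies the force with weight $b_k\in\mathbb R$, and adds noise of variance $w_k\ge0$. We call it *noisy* if $w_k>0$.

### D.1 Profiles and a Gram identity

For a function $f$ on the stages, define
$$Gf(k)=\sum_{l<k}b_l(t_k-t_l)f(l).$$
This is the displacement produced by the force $f$. Define also $t(k)=t_k$ and
$$\kappa(k)=\sum_{i<k}w_i(t_k-t_i)^2,\qquad \chi(k)=\sum_{i<l<k}w_ib_l\,(t_k-t_i)(t_k-t_l)\,t_l\,(t_l-t_i).$$

A *profile* is a formal expression built from $1,t,\kappa,\chi$ by products, linear combinations and $G$. The four generators have degrees $0,1,3,6$. Degrees add under products, and $G$ raises the degree by 2. Each profile $f$ has an exact counterpart $f^*$, a polynomial in $t$ obtained by the rules
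$$\kappa^*=\frac{t^3}3,\qquad\chi^*=\frac{7t^6}{360},\qquad(Gf)^*(t)=\int_0^t(t-\tau)f^*(\tau)\,\mathrm d\tau .$$
These rules replace the ordered sums by ordered integrals. For example, $\chi^*=\int_0^t(t-\tau)\,\tau\,(t\tau^2/2-\tau^3/6)\,\mathrm d\tau$.

**Lemma 11.** *For all profiles $f,g$ of degree at most 7,*
$$\sum_kw_k\,Gf(k)\,Gg(k)=\int_0^1(Gf)^*(Gg)^*\,\mathrm dt. \tag{11}$$

*Proof.* By bilinearity we may assume that $f$ and $g$ are built without linear combinations.

*Realizing a profile.* For such an $f$ we construct a potential $\sum_l\epsilon_lU_l$, a starting point and a polynomial $\Phi$ of the positions. The coefficient of $\prod_l\epsilon_l$ in $\mathbb E\Phi$ will be $h^{\deg f}f(k)$ at stage $k$ of the scheme, and $h^{\deg f}f^*(t)$ at time $th$ of the exact process. Coordinates other than clocks start at zero.

- For $1$, take $\Phi=1$. For $t$, take the position of a clock.
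- For $\kappa$, take $\Phi=\theta^2$ for a force-free coordinate.
- For $\chi$, take a clock $\vartheta$, the potential $-\epsilon\vartheta\theta^2/2$, and $\Phi=\theta^2/2$. At $h=1$ the coefficient of $\epsilon$ is $\sum_{l<k}b_l(t_k-t_l)t_l\,\mathrm{Cov}(\theta_l,\theta_k)=\chi(k)$.
- For a product, take independent systems with separate parameters and multiply their polynomials.
- For $Gf$, add a coordinate $\eta$ and the potential $-\epsilon\eta\Phi$ with a new parameter $\epsilon$, and observe $\eta$.

*An angular momentum test.* Realize $f$ and $g$ by independent systems with polynomials $\Phi$ and $\Phi'$. Add a planar particle with position $\eta\in\mathbb R^2$ and momentum $\pi$, started at rest at $(\rho,0)$. Add the potential
$$-\tfrac12|\eta|^2(\epsilon\Phi+\epsilon'\Phi').$$
The angular momentum $J=\eta_1\pi_2-\eta_2\pi_1$ satisfies $\mathcal AJ=\mathcal FJ=0$, $\mathcal NJ^2=|\eta|^2$ and $\mathcal N^2J^2=0$. For $\phi=J^2$, the scheme therefore gives $h\sum_kw_k\mathbb E|\eta(k)|^2$, while the exact process gives $\int_0^h\mathbb E|\eta(\tau)|^2\,\mathrm d\tau$.

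Work modulo $\epsilon^2$ and $\epsilon'^2$. The particle affects $\Phi$ only through a factor $\epsilon$, and $\Phi$ affects the particle only through another factor $\epsilon$. The same holds for $\Phi'$ and $\epsilon'$. So in the equation for $\eta$ we may evaluate $\Phi$ and $\Phi'$ on the uncoupled systems. That equation is then linear, and $\eta(k)$ equals $(\rho\,y(k),0)$ plus a term free of $\rho$, where
$$y=1+h^2G\big((\epsilon\Phi+\epsilon'\Phi')y\big).$$
The coefficient of $\rho^2$ in the test is $h\sum_kw_k\mathbb E\,y(k)^2$.

Extract the coefficient of $\epsilon$ times the parameters of the first system. It equals $2h^3\sum_kw_kGf(k)$. Hence, for every profile $f$ of degree at most 16,
$$\sum_kw_kGf(k)=\int_0^1(Gf)^*\,\mathrm dt. \tag{12}$$
Next extract the coefficient of $\epsilon\epsilon'$ times the parameters of both systems. By independence it equals
$$2h^5\sum_kw_k\big[Gf\,Gg+G(f\,Gg)+G(g\,Gf)\big](k).$$
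In both expressions we have suppressed the factors $h^{\deg f}$ and $h^{\deg g}$ carried by the profiles. The second test thus has degree $\deg f+\deg g+5\le19$, so it takes its exact value. Its last two terms take their exact values by (12), which proves (11). ∎

Apply (11) with both profiles equal to $f-f^*$, reading $f^*$ as a profile in $t$. The right side is zero and all $w_k\ge0$. Therefore
$$Gf(j)=Gf^*(j)\qquad\text{for every noisy }j\text{ and every }f\text{ of degree}\le7. \tag{13}$$

### D.2 Induction over the noisy stages

Write $\langle f\rangle_i=\sum_{l\le i}b_lf(l)$, so that $Gf(i)=\langle(t_i-t)f\rangle_i$. For any functions $y,z$ on the stages, we have the discrete Green identity
$$\langle y\,Gz-z\,Gy\rangle_i=\sum_{k,l\le i}b_kb_l(t_k-t_l)y(k)z(l)=\langle ty\rangle_i\langle z\rangle_i-\langle y\rangle_i\langle tz\rangle_i. \tag{14}$$

**Lemma 12.** *If (13) holds, then $G(t^r)(j)=0$ for $1\le r\le7$ and every noisy $j$.*

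*Proof.* Fix a noisy $j$ and assume the claim for all noisy $i<j$. By (13), for such $i$,
$$\langle(t-t_i)f\rangle_i=0\qquad\text{whenever }\deg f\le7\text{ and }f^*(0)=0. \tag{15}$$
Here and below, $t_i$ and $t_j$ are treated as constants.

*Removing lower limits of summation.* Let $G_i$ be $G$ with its sum restricted to $l>i$. Let $y=(t-t_i)\beta$, where $\beta$ is a polynomial of degree at most 6 with $\beta(0)=0$. By (15), $\langle y\rangle_i=\langle ty\rangle_i=0$. Hence
$$G_iy(k)=Gy(k)\qquad(k>i). \tag{16}$$
Now let $\gamma$ be a polynomial with $\deg\beta+\deg\gamma\le4$, and put $z=(t_j-t)\gamma$. By (14), $\langle z\,Gy\rangle_i=\langle y\,Gz\rangle_i$. This vanishes by (15) with $f=\beta\,Gz$. Together with (16), it gives
$$G_i(\gamma\,G_iy)(j)=G(\gamma\,Gy)(j). \tag{17}$$

*Linear relations.* Exchanging sums gives the following identities at stage $j$:
$$\begin{aligned}
G(t^r\kappa)&=\textstyle\sum_{i<j}w_i\,G_i\big(t^r(t-t_i)^2\big), &&1\le r\le4,\\
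G\big(t\,G(t\kappa)\big)&=\textstyle\sum_{i<j}w_i\,G_i\big(t\,G_i(t(t-t_i)^2)\big),\\
G\big(G(t^2\kappa)\big)&=\textstyle\sum_{i<j}w_i\,G_i\big(G_i(t^2(t-t_i)^2)\big),\\
G(t^r\chi)&=\textstyle\sum_{i<j}w_i\,G_i\big(t^r(t-t_i)\,G_i(t(t-t_i))\big), &&r=0,1.
\end{aligned}$$
By (16) and (17), every $G_i$ may be replaced by $G$. We then apply (13) to both sides. With $M_r=G(t^r)(j)$ and $S_a=\sum_{i<j}w_it_i^a$, the four lines become
$$S_2M_r-2S_1M_{r+1}+S_0M_{r+2}=\tfrac13M_{r+3}\qquad(1\le r\le4), \tag{18}$$
$$\tfrac16S_2M_4-\tfrac16S_1M_5+\tfrac1{20}S_0M_6=\tfrac1{90}M_7, \tag{19}$$
$$\tfrac1{12}S_2M_4-\tfrac1{10}S_1M_5+\tfrac1{30}S_0M_6=\tfrac1{126}M_7, \tag{20}$$
$$2S_2M_{r+3}-3S_1M_{r+4}+S_0M_{r+5}=\tfrac7{30}M_{r+6}\qquad(r=0,1). \tag{21}$$

Equations (19), (20) and (18) with $r=4$ force
$$(S_2M_4,\ S_1M_5,\ S_0M_6,\ M_7)=c\,(2,\ 7,\ 26,\ 42)$$
for some $c$. Equation (21) with $r=1$ then reads $9c=\frac{49}5c$. Hence $S_2M_4=S_1M_5=S_0M_6=M_7=0$.

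*Case $S_2>0$.* Then $S_0>0$, so $M_4=M_6=0$. Equation (18) with $r=3$ gives $S_2M_3+S_0M_5=0$, and (21) with $r=0$ gives $2S_2M_3+S_0M_5=0$. Thus $M_3=M_5=0$. Finally, (18) with $r=2$ and then $r=1$ gives $M_2=M_1=0$.

*Case $S_2=0$.* Then $S_1=0$. If $S_0>0$, equation (18) with $r=4,3,2,1$ gives $M_6=M_5=M_4=M_3=0$. If $S_0=0$, then $j$ is the first noisy stage and $\kappa$ vanishes before it. In that case (13) gives $M_{r+3}=3G(t^r\kappa)(j)=0$ for $0\le r\le4$. Either way, $M_3=\dots=M_7=0$.

To finish this case, apply (14) at stage $j$ with $y=(t_j-t)t^r$ and $z=(t_j-t)t^{r-1}$, for $r=1,2$. It gives
$$M_{r+1}M_{r-1}-M_r^2=G\big(t^r\,Gz-t^{r-1}\,Gy\big)(j).$$
By (13), the right side is a linear combination of $M_{2r+1}$ and $M_{2r+2}$, so it is zero. Taking $r=2$ gives $M_2=0$, and then $r=1$ gives $M_1=0$. ∎

Lemma 12 gives $\sum_kw_k\,(Gt(k))^2=0$. By (11), the same sum equals $\int_0^1(t^3/6)^2\,\mathrm dt>0$. This contradiction excludes order 19.

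For random coefficients, take a weak limit point of their laws in Lemma 8. Then (8) and (11) hold after averaging over the coefficients. The profiles of degree at most 7 span a finite-dimensional space, so (13) holds almost surely for all of them at once. Lemma 12 applies to almost every realization and gives the same contradiction. ∎

## E The Proof of Proposition 3

Suppose the order is at least 3. After Lemma 8, the scheme consists of stages as in Appendix D, with $b_j=w_j$. The force-free covariances give (6) for $k\le2$. The test $U=-\epsilon\,\theta^{(0)}\theta^{(1)}$, $\phi=p^{(0)}p^{(1)}$, started at zero, has degree 3 and gives
$$\sum_{i<j}w_iw_j(t_j-t_i)=\tfrac16 .$$
Therefore $\sum_{i,j}w_iw_j\,t_{\max(i,j)}=\frac12+\frac16=\frac23$. Expanding (5) with $r=0$,
$$E_0=\sum_{i,j}w_iw_j\big(1-t_{\max(i,j)}\big)-\sum_iw_i(1-t_i^2)+\tfrac13=\tfrac13-\tfrac23+\tfrac13=0 .$$
This contradicts Lemma 10. ∎
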